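# Exact Flow Matching Is Chain of Thought: On the Computational Power of FlowAR Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual generators such as FlowAR integrate a velocity field computed by a shallow network. Existing results suggest that the integration adds no expressive power. One pass of FlowAR lies in $\mathsf{TC}^0$, and the same bound has been stated for any number of steps when the network is perfectly trained. We show that a perfectly trained flow is as powerful as chain of thought.

For every autoregressive model with $T$ tokens and a $\mathsf{TC}^0$ next-token predictor, we construct a distribution on the real line whose first $O(T\log n)$ binary digits encode a sample of the model. Its exact flow-matching velocity is computable in $\mathsf{TC}^0$ at every point, time and precision. The plain Euler sampler recovers the tokens in polynomially many steps, without guidance or self-conditioning. A converse shows that, in fixed latent dimension, $\Theta(T\log n)$ bits of resolution are equivalent to $\Theta(T)$ tokens. At polynomial precision, exact constant-depth flows therefore generate precisely the efficiently samplable distributions.

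A gain also persists at one bit of resolution. With $\pm1$ latents and negligible training loss, constant-depth flows generate everything samplable in $\mathsf{NC}$, and they exceed $\mathsf{TC}^0$ if and only if $\mathsf{TC}^0\ne\mathsf{P/poly}$.

## 1 Introduction

The visual autoregressive model VAR [TJY+24] generates an image from coarse scales to fine ones. FlowAR [RYH+24] generates each scale by flow matching [LCB+23, LGL23]. A network is trained to predict the velocity that carries Gaussian noise to a latent distribution, an ODE solver follows this velocity, and a decoder turns the latent into an image.

Cao et al. [CGK+25] asked whether flow matching makes FlowAR more expressive than VAR. They placed FlowAR in $\mathsf{TC}^0$, assuming polynomial precision and constantly many scales, and concluded that it does not. Their formalization calls the velocity network once per scale, while an actual sampler calls it many times.

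Iterating an arbitrary shallow network can simulate any circuit. A trained velocity network is far from arbitrary, since it must output a posterior mean of one fixed distribution at all noise levels. Liu [Liu25] argued that this constraint destroys serial computation, so that perfect diffusion is $\mathsf{TC}^0$ and only badly trained diffusion is Turing-complete. That dichotomy underlies the view that denoising steps cannot replace chain of thought [LPKB25]. This leads to the question:

<p align="center"><i>What can a flow generate when a constant-depth network computes its true velocity?</i></p>

We show that it can generate every efficiently samplable distribution. The idea is to write the $g$-th token of a chain of thought at spatial frequency $B^g$. Gaussian noise suppresses unresolved tokens at a rate doubly exponential in their position. At any noise level, the true velocity is therefore determined to high precision by one parallel round of next-token predictions. As the noise decreases, the flow writes the tokens in order.

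Our contributions are as follows.

- **Exact Characterization:** In fixed latent dimension, exact $\mathsf{TC}^0$ flows with $O(T\log n)$ bits of resolution generate the same distributions as $\mathsf{TC}^0$ autoregressive models with $O(T)$ tokens. With polynomially many bits, these are all distributions samplable by polynomial-size circuits. (Theorem 4.6)
- **Provably Efficient Sampling:** For our latents, $\mathrm{poly}(T\log n/\epsilon)$ ordinary Euler steps achieve total variation error $O(\epsilon)$. (Theorem 5.3)
- **Separation for Binary Latents:** With latents in $\{\pm1\}^{\mathrm{poly}(n)}$ and negligible loss, constant-depth flows are more expressive than constant-depth generators if and only if $\mathsf{TC}^0\neq\mathsf{P/poly}$. (Theorem 5.7)

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the models. Section 4 proves the characterization. Section 5 analyzes the sampler and treats binary latents. Section 6 concludes.

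## 2 Related Work

**Flow-based and diffusion-based models.** The closest work is [Liu25]. It states that an exact $\mathsf{TC}^0$ score solves only $\mathsf{TC}^0$ problems, where the answer is the region of latent space containing the sample. It conjectures the same for accurate scores. The convergence bound used there [LY24] concerns a slightly noised distribution, so it does not control fine digits. Unless $\mathsf{TC}^0=\mathsf{P/poly}$, Theorem 4.6 shows that the statement needs a restriction on the regions. Under the same assumption, Theorem 5.7 shows that the conjecture fails in growing dimension, even for regions with constant margin.

Zhang et al. [ZGG+26] show that flows with a constant Lipschitz bound collapse to constant depth. They obtain deep computation from self-conditioning, or from fields with larger Lipschitz constants that need not be the true velocity of a data distribution. Masked diffusion models simulate circuits when the predictor and unmasking rule can be designed freely [SS25, JHC25].

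In oracle models, Anari et al. [ABC+25] give parallel samplers and Kou and Wang [KW26] give round lower bounds. Following [AGR24], the latter expose hidden blocks successively, using geometric scales or staggered code rates. We use a similar ordering, but we must also compute the velocity by a small circuit.

**Circuit complexity.** Constant-depth transformers lie in $\mathsf{TC}^0$ [MS23, Chi24], and chain of thought lets them simulate general circuits [LLZM24, MS24]. Storing a computation in the digits of a real number is classical [SS95].

**Sources of our techniques.** Our scalar latent is a generalized Riesz product [Zyg02]. It makes precise Dieleman's description of diffusion as spectral autoregression [Die24]. Our binary latent uses polarization [Ari09, GX15] in the manner of wiretap codes [MV11]. Our analysis of the Euler sampler follows the interpolation argument of [HHL24].

## 3 Preliminary

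Section 3.1 fixes notation. Sections 3.2 and 3.3 recall circuit classes and arithmetic. Section 3.4 formulates flow matching.

### 3.1 Notations

The prompt is $c\in\{0,1\}^n$, and we often suppress dependence on it. The letter $C$ denotes an absolute constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{TV}$ for total variation distance, and $\varphi$ for the standard Gaussian density. The function $e^{2\pi i\omega x}$ has frequency $\omega$. A $p$-bit number is a multiple of $2^{-p}$ of magnitude at most $2^p$.

### 3.2 Circuit Complexity Class

All circuit families are non-uniform and have polynomial size. The class $\mathsf{TC}^0$ allows constant depth with unbounded fan-in majority gates, $\mathsf{NC}$ allows polylogarithmic depth, and $\mathsf{P/poly}$ allows any depth.

**Definition 3.1 (Tasks).** A *task* is a family $\nu=(\nu_c)$ of distributions on $\{0,1\}^{\mathrm{poly}(n)}$. A class of models contains $\nu$ if, for every $\epsilon=1/\mathrm{poly}(n)$, some model in the class generates every $\nu_c$ within total variation $\epsilon$. Constants and exponents may depend on the choice of $\epsilon$. The classes $\mathsf{SampTC}^0$, $\mathsf{SampNC}$ and $\mathsf{SampP}$ use the three kinds of circuits above, applied to $c$ and uniform random bits.

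**Definition 3.2 (Chain of thought).** An autoregressive model has a vocabulary $\{0,\dots,V-1\}$ with $V\le\mathrm{poly}(n)$. A $\mathsf{TC}^0$ circuit outputs its next-token probability vector $\pi(\cdot\mid c,a_1,\dots,a_{g-1})$. A model in $\mathsf{CoT}[T]$ draws $O(T)$ tokens in this way and applies a $\mathsf{TC}^0$ circuit to the prompt and the tokens.

### 3.3 Circuit Complexity for Arithmetic Operations

**Lemma 3.3 ([HAB02]).** Iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$.

Hence $\mathsf{TC}^0$ evaluates hard-wired polynomials of polynomial degree to polynomially many bits. By Taylor expansion, this covers square roots on $[1/2,1]$. It also covers every fixed entire function with $|f(z)|\le Ce^{C|z|}$, such as $\exp$ and $\cos$, on arguments of polynomial magnitude.

### 3.4 Model Formulation for Flow Matching

Let $X\sim\mu$ be a latent in $\mathbb R^d$, and let $G$ be an independent standard Gaussian. For $t\in[0,1)$ we always write $s=1-t$. Define
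$$X_t=tX+sG,\qquad m_t(x)=\mathbb E[X\mid X_t=x],\qquad v_t(x)=\frac{m_t(x)-x}{s}.$$
The *true velocity* $v$ minimizes the flow-matching loss. The density $\rho_t$ of $X_t$ satisfies $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$, and its score is $\nabla\log\rho_t=(tv_t-x)/s$. The excess loss of a field $u$ up to time $1-\delta$ is
$$\mathcal L_\delta(u)=\int_0^{1-\delta}\mathbb E|u_t(X_t)-v_t(X_t)|^2\,dt .$$
The *Euler sampler* with parameter $h$ draws $x_0\sim\mathcal N(0,I)$ and iterates
$$x_{k+1}=x_k+(t_{k+1}-t_k)\,u_{t_k}(x_k),\qquad t_k=1-(1-h)^k .$$

As in [Liu25, ZGG+26], we model the velocity network by its circuit class.

**Definition 3.4 (Exact flow).** A family $(\mu_c)$ has an *exact $\mathsf{TC}^0$ flow* if there are threshold circuits of one fixed depth and size $\mathrm{poly}(n,p)$ with the following property. For all $n$ and $p$, given $c$ and any $p$-bit $t\in[0,1)$ and $x$, they output $v_t(x)$ with error at most $2^{-p}$.

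The distribution does not depend on $p$, and no inputs are excluded. The only error is the rounding of the output.

**Definition 3.5 (Decoder and resolution).** A decoder $\mathsf{Dec}$ is a $\mathsf{TC}^0$ circuit that reads $c$ and polynomially many bits of $x$. The pair $(\mu,\mathsf{Dec})$ *represents* $\nu$ with error $\epsilon$ and margin $r$ if, for every $c$, one can couple $X\sim\mu_c$ with $W\sim\nu_c$ so that, with probability at least $1-\epsilon$,
$$\mathsf{Dec}(c,x')=W\quad\text{for all }x'\text{ with }\|x'-X\|_\infty\le r .$$
A model in $\mathsf{Flow}[b]$ is such a pair with $d=O(1)$, $\mathbb E|X|^2\le\mathrm{poly}(n)$, an exact $\mathsf{TC}^0$ flow, and margin $2^{-O(b)}$.

This corresponds to FlowAR with a single scale, so autoregression across scales does none of the serial work.

## 4 Complexity of Exact Flow Matching

Section 4.1 encodes an autoregressive model in a scalar latent. Section 4.2 decodes it, and Section 4.3 computes its velocity. Section 4.4 proves the converse simulation. Section 4.5 states the main result.

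### 4.1 Encoding Tokens in a Riesz Product

Fix an autoregressive model with $T\le\mathrm{poly}(n)$ tokens and a small error $\epsilon=1/\mathrm{poly}(n)$. We may assume that $V$ is a power of two. Put $\eta=\epsilon/T$, and choose powers of two $R,A,B\le\mathrm{poly}(n)$ with
$$R\ge16V^2/\eta,\qquad A\ge CV/\eta,\qquad B\ge CVR(A+R)/\eta^2 .$$
The $g$-th token of a real number is the block of binary digits
$$\mathsf{tok}_g(x)=\lfloor V\cdot(B^gx\bmod1)\rfloor .$$

We need two kernels. The first writes a token. Let
$$\mathsf{Fej}(\theta)=\sum_{|j|<R}\Big(1-\frac{|j|}R\Big)e^{2\pi ij\theta},\qquad \psi_a(\theta)=\eta+(1-\eta)\,\mathsf{Fej}\Big(\theta-\frac{a+1/2}{V}\Big).$$
The Fejér kernel has mean one and satisfies $0\le\mathsf{Fej}(\theta)\le\min\{R,\ 1/(4R\operatorname{dist}(\theta,\mathbb Z)^2)\}$.

The second kernel reads the earlier tokens. Let $\kappa$ be the probability density proportional to
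$$\prod_{j\ge1}\Big(\frac{\sin(z/2j^2)}{z/2j^2}\Big)^2 .$$
It is entire of exponential type at most $\pi^2/6<\pi$, so its frequencies lie in $[-1/2,1/2]$. For real $z$, every factor is at most $1$, and those with $j\le\sqrt{|z|}/2$ are at most $1/4$. This bound and Poisson summation give
$$\kappa(z)\le C2^{-\sqrt{|z|}},\qquad\sum_{k\in\mathbb Z}\kappa(z-k)=1. \tag{1}$$

**Definition 4.1 (Latent distribution).** For $1\le g\le T$, put $M_g=AB^{g-1}$ and
$$F_{g,a}(x)=\sum_{k\in\mathbb Z}\kappa(M_gx-k)\ \pi\big(a\mid c,\mathsf{tok}_1(k/M_g),\dots,\mathsf{tok}_{g-1}(k/M_g)\big),$$
$$q_g(x)=\sum_aF_{g,a}(x)\,\psi_a(B^gx),\qquad P_j=\prod_{g\le j}q_g .$$
The latent distribution $\mu_c$ has density proportional to $P_T(x)\varphi(x)$.

By (1), $(F_{g,a}(x))_a$ is a probability vector, so $\eta\le q_g\le R$. The functions $F_{g,a}$, $q_g$ and $P_j$ have period $1/B$. Summing over unit intervals therefore gives $\mathbb EX^2\le C$.

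**Lemma 4.2 (Separated frequencies).** Each $P_j$ is a trigonometric polynomial with integer frequencies.

- **Part 1.** The frequencies of $P_j$ have magnitude at most $2RB^j$.
- **Part 2.** The frequencies of $P_T-P_j$ have magnitude at least $B^{j+1}/2$.
- **Part 3.** For both functions, the absolute values of the Fourier coefficients sum to at most $\Gamma:=5R^{T+1}B^T=2^{\mathrm{poly}(n)}$.

*Proof.* The function $F_{g,a}$ is the convolution of a periodic measure with $\kappa(M_g\,\cdot)$. Its frequencies thus have magnitude at most $M_g/2\le B^g/8$. Since
$$q_g-1=\sum_aF_{g,a}(x)\big(\psi_a(B^gx)-1\big),$$
the frequencies of $q_g-1$ have magnitude between $7B^g/8$ and $RB^g$. Summing the upper bounds proves Part 1.

The frequencies of $P_g-P_{g-1}=P_{g-1}(q_g-1)$ have magnitude at least $7B^g/8-2RB^{g-1}\ge B^g/2$. Summing these differences over $g>j$ proves Part 2.

Both functions are bounded by $R^T$ and have at most $5RB^T$ frequencies, which proves Part 3. ∎

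### 4.2 Decoding the Tokens in $\mathsf{TC}^0$

We show that the digits of the latent follow the autoregressive model.

**Lemma 4.3 (Decoding).** The decoder $(\mathsf{tok}_1,\dots,\mathsf{tok}_T)$ represents the token sequence with error $O(\epsilon)$ and margin $r=B^{-T}/(8V)$.

*Proof.* **Step 1: Reduction to a process on digits.** The decoder depends only on $x=X\bmod(1/B)$. By Poisson summation, $\sum_k\varphi(x+k/B)=B(1+O(e^{-B^2}))$. Up to this factor, $x$ has density proportional to $P_T$ on $[0,1/B)$.

Write $x=\sum_{i\ge2}d_iB^{-i}$ in base $B$, and let $\lfloor x\rfloor_g=B^{-g}\lfloor B^gx\rfloor$. Define
$$\widetilde q_g(x)=\sum_aF_{g,a}(\lfloor x\rfloor_g)\,\psi_a(d_{g+1}/B).$$
Bernstein's inequality gives $|F_{g,a}'|\le CM_g$ and $|\psi_a'|\le CR^2$. Hence
$$|q_g-\widetilde q_g|\le C(VRA+R^2)/B\le\eta^2 .$$
Both functions are at least $\eta$, so $P_T/\prod_g\widetilde q_g=1+O(\epsilon)$ everywhere.

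Since $R\le B$, we have $\sum_{d=0}^{B-1}\psi_a(d/B)/B=1$. Thus $B\prod_g\widetilde q_g$ is a probability density on $[0,1/B)$, within total variation $O(\epsilon)$ of the law of $x$. It is generated by the following steps, for $g=1,\dots,T$:

1. Draw $a_g=a$ with probability $F_{g,a}(\lfloor x\rfloor_g)$.
2. Draw $d_{g+1}=d$ with probability $\psi_{a_g}(d/B)/B$.

The remaining digits are uniform.

**Step 2: Coupling.** Call step $g$ *good* if $d_{g+1}/B$ is within $1/(8V)$ of $(a_g+1/2)/V$. Given any past, this fails with probability at most $\eta+16V^2/R\le2\eta$.

Suppose that all steps before $g$ are good and $|x'-\lfloor x\rfloor_g|\le B^{-(g-1)}/(8V)$. For every $j<g$, the number $B^jx'$ is then within
$$\frac1{8V}+\frac1B+\frac1{8V}<\frac1{2V} \tag{2}$$
of $(a_j+1/2)/V$ modulo one. Therefore $\mathsf{tok}_j(x')=a_j$.

This applies to every $x'=k/M_g$ with $|k-M_g\lfloor x\rfloor_g|\le A/(8V)$. By (1), the other values of $k$ have total weight at most $\eta$. So the law of $a_g$ is within $\eta$ of $\pi(\cdot\mid c,a_1,\dots,a_{g-1})$.

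Couple the two processes step by step. With probability at least $1-3T\eta$, every step is good and the tokens agree with those of the model. On this event, (2) holds for all $j\le T$ whenever $|x'-x|\le r$. ∎

### 4.3 Computing the Exact Velocity in $\mathsf{TC}^0$

Put $\zeta=\sqrt{t^2+s^2}$, $y=tx/\zeta^2$ and $\sigma=s/\zeta$, so that $s\le\sigma\le2s$. Under the prior $\varphi$, the posterior of $X$ given $X_t=x$ is $\mathcal N(y,\sigma^2)$. Under $\mu_c$, it is this Gaussian reweighted by $P_T$. Writing $X=y+\sigma\xi$ gives
$$v_t(x)=\frac{(t-s)x}{\zeta^2}+\frac1\zeta\cdot\frac{N_1}{N_0},\qquad N_e=\int\xi^e\varphi(\xi)\,P_T(y+\sigma\xi)\,d\xi\quad(e=0,1). \tag{3}$$
The integrand may have exponentially many oscillations. Lemma 4.2 lets us remove all but polynomially many.

**Lemma 4.4 (Exact velocity in $\mathsf{TC}^0$).** The family in Definition 4.1 has an exact $\mathsf{TC}^0$ flow. The circuit makes a single parallel round of calls to the next-token predictor.

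*Proof.* We have $N_0\ge\eta^T$ and $|N_1|\le R^T$. It therefore suffices to compute $N_0$ and $N_1$ with error $2^{\mathrm{poly}(n)-\Omega(Q)}$ in size $\mathrm{poly}(n,p,Q)$, and then take $Q$ to be a large polynomial in $n$ and $p$. We use the bound
$$\Big|\int\xi^e\varphi(\xi)\exp(2\pi i\omega\xi)\,d\xi\Big|=|2\pi\omega|^e\exp(-2\pi^2\omega^2)\le\exp(-\omega^2). \tag{4}$$

**Step 1: Remove the unresolved tokens.** Let $j\in\{0,\dots,T\}$ be largest with $sB^j\le Q$. If $j<T$, then all frequencies of $\xi\mapsto(P_T-P_j)(y+\sigma\xi)$ have magnitude at least $Q/2$. By (4), replacing $P_T$ by $P_j$ changes $N_e$ by at most $\Gamma\exp(-Q^2/4)$.

**Step 2: Replace the integral by a short sum.** Put $H=8RQ$. The frequencies of $\xi\mapsto P_j(y+\sigma\xi)$ have magnitude at most $H/2$. For $f(\xi)=\xi^e\varphi(\xi)P_j(y+\sigma\xi)$, Poisson summation and (4) give
$$\Big|\frac1H\sum_{l\in\mathbb Z}f(l/H)-\int f\Big|\le\sum_{k\ne0}|\widehat f(kH)|\le\Gamma\sum_{k\ne0}\exp(-k^2H^2/4).$$
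Dropping the nodes with $|l/H|>Q$ costs at most $CR^T\exp(-Q^2/4)$. Only $2QH+1$ nodes remain.

**Step 3: Evaluate all factors in parallel.** Consider a node $x'=y+\sigma l/H$. The factors are $2^{\mathrm{poly}(n)}$-Lipschitz, so polynomially many bits of $x'$ suffice.

In $F_{g,a}(x')$, keep only the $2Q^2+1$ integers $k$ nearest to $M_gx'$. By (1), the error is $2^{-\Omega(Q)}$. Since $V$, $A$ and $B$ are powers of two, the tokens of $k/M_g$ are blocks of bits of $k$. Thus the input to every call of $\pi$ is available before any call is made.

The values of $\kappa$, $\varphi$ and $\psi_a$ are computed as in Section 3.3, after reducing the argument of $\psi_a$ modulo one. Replace the factors with $g>j$ by $1$. What remains is a constant number of layers of iterated sums, iterated products and divisions, so Lemma 3.3 applies. ∎

### 4.4 Computing Next-Token Probabilities in $\mathsf{TC}^0$

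For the converse, we treat the digits of an arbitrary latent as tokens.

**Lemma 4.5 (From flows to tokens).** For $1\le T\le\mathrm{poly}(n)$, we have $\mathsf{Flow}[T\log n]\subseteq\mathsf{CoT}[T]$.

*Proof.* Take a model with error $\epsilon$ and margin at least $n^{-J}$, where $J=O(T)$. Choose a power of two $B\le\mathrm{poly}(n)$ that exceeds $n$, $J/\epsilon$ and $\mathbb E|X|^2$.

**Step 1: The tokens.** The first token is a uniform $a\in\{0,\dots,B-2\}$. Put $z=\frac a{B-1}(1,\dots,1)$. For $0\le j\le J$, let $I_j(x)$ be the cube of the grid $z+B^{-j}\mathbb Z^d$ that contains $x$. Put $I_{-1}=z+[-B,B)^d$, which contains $X$ with probability $1-O(1/B)$.

Let $Y_j=X+\tau_jG$, where $\tau_j=s/t$ at $s=B^{-j-2}$. The later tokens choose nested cubes $I_0\supset\dots\supset I_J$. We draw $I_j$ from the law of $I_j(Y_j)$ conditioned on $Y_j\in I_{j-1}$. There are at most $(2B)^d=\mathrm{poly}(n)$ choices each time.

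Since $B^jz\equiv z$ modulo $\mathbb Z^d$, each coordinate of $B^j(X-z)$ lies within $1/B$ of an integer with probability $O(1/B)$. Also, $B^j\tau_j\|G\|_\infty>1/B$ has probability $O(1/B)$. Thus $I_j(X)=I_j(Y_j)$ except with probability $O(1/B)$.

If two joint laws are within total variation $\gamma$, their conditional laws are within $2\gamma$ on average. Summing over $j$ shows that the final cube is within total variation $O(J/B)=O(\epsilon)$ of $I_J(X)$. We output the value of the decoder at a point of this cube.

**Step 2: The probabilities.** Write $\tau=\tau_j$. The density of $Y_j$ is $(2\pi\tau^2)^{-d/2}e^{-\ell(y)}$, where
$$\ell(y)=-\log\mathbb E\exp\big(-|y-X|^2/2\tau^2\big)\ge0 .$$
Bayes' rule gives $\mathbb E[e^{|G|^2/2}\mid Y_j=y]=e^{\ell(y)}$. By Jensen's inequality, $\mathbb E[|G|^2\mid Y_j=y]\le2\ell(y)$. Since $\tau\nabla\ell=\mathbb E[G\mid Y_j]$ and $\tau^2\nabla^2\ell=I-\operatorname{Cov}(G\mid Y_j)$, we get
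$$\tau|\nabla\ell|\le\sqrt{2\ell},\qquad\tau^2\|\nabla^2\ell\|\le1+2\ell. \tag{5}$$

Ignore the cubes $I_{j-1}\subseteq I_{-1}$ whose probability under $Y_j$ is below $B^{-1}(2B^j)^{-d}$. This costs $O(1/B)$ per token. Every other cube has side at most $2B^3\tau$ and probability at least $2^{-\mathrm{poly}(n)}$, so it contains a point where $\ell\le\mathrm{poly}(n)$.

By (5), $\sqrt\ell$ is $(1/\tau)$-Lipschitz. Therefore $\ell$, $\tau\nabla\ell$ and $\tau^2\nabla^2\ell$ are polynomially bounded on the whole cube.

The exact flow supplies $\nabla\ell(y)=(y-m_t(ty))/\tau^2$. Riemann sums along segments give the differences $\ell(y)-\ell(y_0)$ within the cube. Riemann sums of $e^{\ell(y_0)-\ell(y)}$ then give the relative masses of its subcubes. Since $d$ is fixed, polynomially many nodes achieve total variation error $1/B$. All nodes are evaluated in parallel, so the predictor is in $\mathsf{TC}^0$. ∎

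### 4.5 Circuit Complexity Characterization of Exact Flows

**Theorem 4.6 (Exact flow matching equals chain of thought).** For every $1\le T(n)\le\mathrm{poly}(n)$,
$$\mathsf{Flow}[T\log n]=\mathsf{CoT}[T],$$
and latent dimension one suffices. In particular,
$$\mathsf{Flow}[\mathrm{poly}(n)]=\mathsf{SampP}\qquad\text{and}\qquad\mathsf{Flow}[\log n]\subseteq\mathsf{SampTC}^0 .$$

*Proof.* Lemmas 4.3 and 4.4 give one inclusion, because $\log(1/r)=O(T\log n)$. Lemma 4.5 gives the other.

Drawing one token from a given probability vector takes constant depth and polynomial size. Hence $\mathsf{CoT}[1]\subseteq\mathsf{SampTC}^0$ and $\mathsf{CoT}[\mathrm{poly}(n)]\subseteq\mathsf{SampP}$. Conversely, as in [LLZM24], a chain of thought can emit the random bits of a circuit and then its gate values in topological order. ∎

**Corollary 4.7 (Flow matching adds expressive power).** If $\mathsf{TC}^0\ne\mathsf{P/poly}$, some task in $\mathsf{Flow}[\mathrm{poly}(n)]$ cannot be generated with error $1/3$ by any $\mathsf{TC}^0$ function of the prompt and independent noise. This includes the one-pass FlowAR model of [CGK+25]. If $\mathsf{NC}\ne\mathsf{P/poly}$, the same holds for models with polylogarithmically many constant-depth scales or sampling steps.

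*Proof.* Take a language in $\mathsf{P/poly}$ outside the smaller class, and let $\nu_c$ be the point mass at the answer for $c$. Given a generator, take the majority of $O(n)$ parallel runs. Its error is below $2^{-n}$, so one choice of noise works for every prompt. Hard-wiring that choice puts the language in the smaller class, a contradiction. ∎

## 5 Provably Efficient Criteria

Section 5.1 gives a criterion for the Euler sampler to be accurate, and Section 5.2 applies it to the exact flow. Sections 5.3 and 5.4 treat binary latents.

### 5.1 Error Propagation Analysis

Trajectories may separate exponentially, so we compare distributions.

**Definition 5.1 (Regular field).** A smooth field $u$ on $[0,1-\delta]\times\mathbb R^d$ is *$\Lambda$-regular* if
$$|u|,\ s|\partial_tu|\le\Lambda(1+|x|)\qquad\text{and}\qquad s\|\nabla u\|,\ s^2\|\nabla^2u\|\le\Lambda .$$

**Lemma 5.2 (Euler error, proved in Appendix A).** Suppose that $u$ and $v$ are $\Lambda$-regular, $d\le\Lambda$, $\mathbb E|X|^2\le\Lambda^2$, $h\le1/(4\Lambda)$ and $\delta=(1-h)^N$.

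- **Part 1.** $\mathrm{TV}(x_N,X_{1-\delta})\le C\Lambda^3\big(\sqrt h\log(1/\delta)+\mathcal L_\delta(u)^{1/4}/\delta\big)$.
- **Part 2.** Perturbing $x_0$ and each step by at most $2^{-p}$ moves $x_N$ by at most $2^{N+1-p}$.

### 5.2 Running Time

**Theorem 5.3 (Polynomially many steps).** Run the Euler sampler on the true velocity of the latent in Definition 4.1, using $\mathrm{poly}(n)$-bit arithmetic. For a suitable $h$ and $N=\mathrm{poly}(T\log n/\epsilon)$, the decoded tokens are within total variation $O(\epsilon)$ of the autoregressive model.

*Proof.* In (3), $U=N_1/N_0$ is the mean of $\xi$ under a density bounded by $(R/\eta)^T\varphi$. Under this density, $\mathbb Ee^{\xi^2/4}\le\sqrt2(R/\eta)^T$. Its first three absolute moments are therefore $O((T\log n)^{3/2})$. Differentiating the posterior mean $y+\sigma U$ gives
$$\sigma\partial_yU=\operatorname{Var}\xi-1,\qquad\sigma^2\partial_y^2U=\mathbb E(\xi-U)^3,\qquad\sigma\partial_\sigma U=\operatorname{Cov}(\xi,\xi^2)-U .$$
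Since $\zeta^2\in[1/2,1]$, the field $v$ is $\Lambda$-regular for every $\delta$, with $\Lambda=O((T\log n)^{3/2})$.

Stop at the first $N$ with $\delta\le\epsilon r$. Then $\log(1/\delta)=O(T\log n)$. By Markov's inequality, $|X_{1-\delta}-X|\le r/2$ except with probability $O(\epsilon)$.

Apply Lemma 5.2 with $u=v$. Choose a dyadic $h$ with $1/h=\mathrm{poly}(T\log n/\epsilon)$ so that the bound in Part 1 is at most $\epsilon$. Then $N=O(h^{-1}T\log n)$. By Part 2, polynomially many bits keep the rounding error below $r/2$. Lemma 4.3 finishes the proof. ∎

### 5.3 Flow Matching with Binary Latents

By Theorem 4.6, fine resolution is necessary in fixed dimension. We now let the dimension grow and allow only one bit per coordinate.

**Definition 5.4 (Binary flow).** A model in $\mathsf{BinFlow}$ has latents in $\{\pm1\}^d$ with $d\le\mathrm{poly}(n)$, a decoder with margin $1/2$, and a field $u=(\widehat m-x)/s$ with $\widehat m\in[-1,1]^d$. For all polynomially bounded $1/\delta$ and $p$, we require:

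- **Part 1.** The field $u$ is $\mathrm{poly}(n)$-regular, and $\mathcal L_\delta(u)=n^{-\omega(1)}$.
- **Part 2.** A $\mathsf{TC}^0$ circuit computes $u$ to $p$ bits when $t\le1-\delta$ and $\|x\|_\infty\le p$.

For a binary latent, the posterior is the prior tilted by $e^{\langle y,X\rangle}$, where $y=tx/s^2$. If $|f|\le1$, the first and second partial derivatives in $y$ of the posterior mean of $f$ are cumulants of bounded variables. So $v$ is also $\mathrm{poly}(n)$-regular.

The Euler iterates are convex combinations of $x_0$ and points of $[-1,1]^d$, so with high probability they stay in the range of Part 2. Lemma 5.2 now shows that polynomially many steps generate the task. Hence $\mathsf{BinFlow}\subseteq\mathsf{SampP}$.

All coordinates now have the same amplitude, so we order the computation by redundancy. For a word $w$ over $\{\mathsf R,\mathsf X\}$, define a random encoding of a sign $b$ by
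$$E_\emptyset(b)=b,\qquad E_{w\mathsf R}(b)=\big(E_w(b),E_w(b)\big),\qquad E_{w\mathsf X}(b)=\big(E_w(z),E_w(zb)\big).$$
Here $z$ is a uniform sign, and the two halves use independent randomness. By induction, $b$ is the product of a fixed set of coordinates.

At signal-to-noise ratio $\gamma$ we observe $Y=\sqrt\gamma E_w(b)+G$. Write $\chi(Y)=\mathbb E[b\mid Y]$ for the posterior mean under a uniform prior on $b$.

**Lemma 5.5 (Timed release, proved in Appendix B).** Let $D,\lambda\ge2$, and let $\gamma_-$ and $\gamma_+=\gamma_-+1/D$ lie in $[1,2]$. There is a word $w$ of length $O(\log(D\lambda))$ such that, given either value of $b$:

- **Part 1 (hidden).** For $\gamma\le\gamma_-$, the laws of $Y$ given $b=1$ and $b=-1$ are within total variation $2^{-\lambda}$. Moreover, for every coordinate $i$,
$$\mathbb E\big|\,\mathbb E[E_w(b)_i\mid Y,b=1]-\mathbb E[E_w(b)_i\mid Y,b=-1]\,\big|\le12\cdot2^{-\lambda}.$$
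- **Part 2 (readable).** For $\gamma\ge\gamma_+$, we have $\mathbb E|\chi(Y)-b|\le2^{-\lambda}$.

We also use an elementary fact. Suppose that $(Z,Y)$ and $(Z',Y')$ are within total variation $\theta$, with $|Z|,|Z'|\le1$. Let $f=\mathbb E[Z\mid Y=\cdot\,]$ and $f'=\mathbb E[Z'\mid Y'=\cdot\,]$. Then
$$\mathbb E|f(Y)-f'(Y)|\le4\theta. \tag{6}$$
This follows by testing both laws against $(z-f'(y))\operatorname{sgn}(f(y)-f'(y))$.

**Lemma 5.6 (Compiling a sampler).** Every sampling circuit of size $S\le\mathrm{poly}(n)$, fan-in two and depth $D$ has a model satisfying Definition 5.4 with zero decoding error, except that the circuit in Part 2 has depth $O(1+\log D/\log\log n)$.

*Proof.* **Step 1: The latent.** Put the random bits in layer $1$ and the gates in layers $2,\dots,D$. Use $\pm1$ values, and let $b_g$ be the value of wire $g$. Set $\lambda=\lceil\log^2n\rceil$ and $\gamma_j=1+j/D$.

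Encode each wire of layer $j$ independently, using the word from Lemma 5.5 for $(\gamma_{j-1},\gamma_j)$. The latent is the concatenation of these blocks $X^g$. Its dimension is $S\cdot\mathrm{poly}(D\lambda)$. The decoder recovers the output wires as products of signs.

**Step 2: The field.** At time $t$, the vector $Y=X_t/s$ is an observation at ratio $\gamma=t^2/s^2$. Define $\alpha_g\pm\beta_g=\mathbb E[X^g\mid Y^g,b_g=\pm1]$ and $\chi_g=\chi(Y^g)$. Given $b_g$, block $g$ is independent of the other blocks. The true posterior mean is therefore
$$m^g=\alpha_g+\beta_g\,\mathbb E[b_g\mid Y].$$
We use $\widehat m^g=\alpha_g+\beta_g\widehat b_g$. For a random bit, set $\widehat b_g=\chi_g$. For a gate, let $\widehat b_g$ be its multilinear extension evaluated at the values $\chi$ of its input wires, with prompt bits entered directly.

Each coordinate of $\widehat m$ lies in $[-1,1]$. It is a polynomial of constant size in posterior means of bounded variables, so $u$ is $\mathrm{poly}(n)$-regular.

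**Step 3: The loss.** Fix $t$ and a wire $g$ in layer $j$. We bound each coordinate of $\widehat m^g-m^g$ in expectation.

- For a gate with $\gamma\le\gamma_{j-1}$, the block is hidden. Each coordinate of $\beta_g$ has expected magnitude $O(2^{-\lambda})$.
- For a gate with $\gamma\ge\gamma_{j-1}$, both inputs are readable, so $\mathbb E|\widehat b_g-b_g|\le2\cdot2^{-\lambda}$. By Jensen's inequality, the same bound holds with $\mathbb E[b_g\mid Y]$ in place of $b_g$.
- For a random bit with $\gamma\ge\gamma_1$, its own block is readable, and the same argument applies.
- For a random bit with $\gamma\le\gamma_1$, every gate is hidden. Replacing all gate values by $+1$ changes the law of $(b_g,Y)$ by at most $S2^{-\lambda}$. After this replacement, the posterior mean of $b_g$ is exactly $\chi_g$. By (6), the error is $O(S2^{-\lambda})$.

The coordinates are bounded, so $\mathcal L_\delta(u)=O(dS2^{-\lambda}/\delta^2)=n^{-\omega(1)}$.

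**Step 4: The depth.** For one block and $y=tx/s^2$, let $Z_b=\mathbb E\,e^{\langle y,E_w(b)\rangle}$. These two numbers are computed on the binary tree of the encoding. The leaves hold $e^{by_i}$, and the two kinds of nodes compute
$$Z_b=Z_b'Z_b''\qquad\text{and}\qquad Z_b=\tfrac12\sum_{z=\pm1}Z'_zZ''_{zb}.$$
We have $\chi=(Z_1-Z_{-1})/(Z_1+Z_{-1})$. The numerator of the posterior probability that coordinate $i$ equals $1$ is computed by the same tree, with $e^{-y_i}$ replaced by zero. This gives $\alpha_g$ and $\beta_g$.

Round the leaves to relative error $2^{-\mathrm{poly}(n)}$ and then use exact arithmetic. The root is a polynomial of degree at most $d$ with nonnegative coefficients. Its relative error stays exponentially small, and all numbers have polynomially many bits.

Cut the tree into bands of height $\lfloor\log_2\log_2n\rfloor$. Within a band, each output depends on at most $\log_2n$ input pairs, so it expands into a sum of at most $n$ products. By Lemma 3.3, each band takes constant depth. The tree has height $O(\log(D\lambda))$, which gives the bound. ∎

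### 5.4 Existence of a Separation for Binary Latents

**Theorem 5.7 (Binary flows).** We have $\mathsf{SampNC}\subseteq\mathsf{BinFlow}\subseteq\mathsf{SampP}$. Moreover,
$$\mathsf{BinFlow}\ne\mathsf{SampTC}^0\iff\mathsf{TC}^0\ne\mathsf{P/poly}.$$

*Proof.* For polylogarithmic $D$, the depth in Lemma 5.6 is constant. This gives the first inclusion, and the second was shown after Definition 5.4.

If $\mathsf{TC}^0=\mathsf{P/poly}$, then $\mathsf{SampP}=\mathsf{SampTC}^0$, so all four sampling classes coincide. Here and below, an equality of language classes extends to circuits with many outputs by adding the output index to the input.

Conversely, suppose that $\mathsf{BinFlow}=\mathsf{SampTC}^0$. The first inclusion and the majority argument of Corollary 4.7 give $\mathsf{NC}=\mathsf{TC}^0$. For any sampler of polynomial size, the velocity circuit in Lemma 5.6 is in $\mathsf{NC}$, and hence can be replaced by a $\mathsf{TC}^0$ circuit. Thus $\mathsf{SampP}\subseteq\mathsf{BinFlow}=\mathsf{SampTC}^0$. A second use of the majority argument gives $\mathsf{P/poly}=\mathsf{TC}^0$. ∎

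## 6 Conclusion

Requiring a constant-depth network to compute the true velocity does not prevent serial computation. In fixed dimension, every $\Theta(\log n)$ bits of latent resolution supply one token of chain of thought. At the polynomial precision allowed in [CGK+25], a single exact flow generates every efficiently samplable distribution. With binary latents, flow matching still exceeds one-pass generation under the weakest possible complexity assumption.

These are results on representation by threshold circuits. The latents are designed, and we do not claim that training a particular autoencoder or transformer finds them. For binary latents our velocity has negligible loss but is not exact, and we do not know whether $\mathsf{BinFlow}$ is all of $\mathsf{SampP}$.

## References

- [ABC+25] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869.
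- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
- [Ari09] E. Arıkan. Channel polarization. IEEE Trans. Inf. Theory, 2009.
- [CGK+25] Y. Cao, C. Gong, Y. Ke, X. Li, Y. Liang, Z. Sha, Z. Shi, Z. Song. On computational limits of FlowAR models: expressivity and efficiency. arXiv, February 2025; AISTATS 2026.
- [Chi24] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. arXiv, 2024.
- [Die24] S. Dieleman. Diffusion is spectral autoregression. Blog post, 2024.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- [GX15] V. Guruswami, P. Xia. Polar codes: speed of polarization and polynomial gap to capacity. IEEE Trans. Inf. Theory, 2015.
- [HAB02] W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.
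- [HHL24] D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.
- [JHC25] H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
- [KW26] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- [LCB+23] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR 2023.
- [LGL23] X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR 2023.
- [Liu25] Y. Liu. Perfect diffusion is $\mathsf{TC}^0$ – bad diffusion is Turing-complete. arXiv:2507.12469.
- [LLZM24] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR 2024.
- [LPKB25] Y. Liu, K. Preechakul, K. Kuwaranancharoen, Y. Bai. The serial scaling hypothesis. arXiv:2507.12549.
- [LY24] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
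- [MS23] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. TACL, 2023.
- [MS24] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR 2024.
- [MV11] H. Mahdavifar, A. Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. IEEE Trans. Inf. Theory, 2011.
- [RYH+24] S. Ren, Q. Yu, J. He, X. Shen, A. Yuille, L.-C. Chen. FlowAR: scale-wise autoregressive image generation meets flow matching. arXiv, 2024.
- [SS95] H. Siegelmann, E. Sontag. On the computational power of neural nets. JCSS, 1995.
- [SS25] A. Svete, A. Sabharwal. On the reasoning abilities of masked diffusion language models. arXiv:2510.13117.
- [TJY+24] K. Tian, Y. Jiang, Z. Yuan, B. Peng, L. Wang. Visual autoregressive modeling. NeurIPS 2024.
- [ZGG+26] Z. Zhang, L. Gao, M. Gu, X. Chen, M. Luo, K. Lyu, T. He. Self-conditioning enables deep sequential reasoning in flow matching. arXiv:2610.19628.
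- [Zyg02] A. Zygmund. *Trigonometric Series*, 3rd edition. Cambridge University Press, 2002.

# Supplementary Materials

**Roadmap.** Appendix A proves Lemma 5.2. Appendix B proves Lemma 5.5.

## A Error Analysis of the Euler Sampler

*Proof of Lemma 5.2.* For $t\in[t_k,t_{k+1}]$, let $\Phi_t(z)=z+(t-t_k)u_{t_k}(z)$. Since $t-t_k\le h(1-t_k)$, we have $\|\nabla\Phi_t-I\|\le h\Lambda\le1/4$. So $\Phi_t$ is a $2$-Lipschitz diffeomorphism, which proves Part 2. We now prove Part 1.

**Step 1: Interpolation.** The linearly interpolated iterates follow the field $\bar u_t=u_{t_k}\circ\Phi_t^{-1}$. The chain rule gives $s\|\nabla\bar u\|,\ s^2\|\nabla^2\bar u\|\le C\Lambda$.

If $x=\Phi_t(z)$, then $1+|z|\le2(1+|x|)$ and $|x-z|\le Chs\Lambda(1+|x|)$. Regularity in space and time therefore yields
$$|\bar u_t(x)-u_t(x)|\le C\Lambda^2h(1+|x|).$$
Put $e=\bar u-v$ and $\mathcal E_t=(\mathbb E|e_t|^2)^{1/2}$, with all expectations taken under $\rho_t$. Then
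$$\mathcal E_t\le C\Lambda^3h+(\mathbb E|u_t-v_t|^2)^{1/2}\qquad\text{and}\qquad\mathcal E_t\le C\Lambda^2. \tag{7}$$

**Step 2: Comparing the densities.** Let $\bar\rho_t$ be the density of the interpolated sampler. The difference $f=\rho-\bar\rho$ vanishes at time zero and satisfies
$$\partial_tf+\operatorname{div}(f\bar u)=\operatorname{div}(\rho e).$$
Transport along $\bar u$ preserves the $L^1$ norm. Duhamel's formula gives
$$\|f_{1-\delta}\|_1\le\int_0^{1-\delta}\big(\mathbb E|\operatorname{div}e_t|+\mathbb E|e_t\cdot\nabla\log\rho_t|\big)\,dt. \tag{8}$$

**Step 3: Bounding the integrand.** Since $\nabla\log\rho_t=-\mathbb E[G\mid X_t]/s$, we have $\mathbb E|\nabla\log\rho_t|^2\le d/s^2$. The second term in (8) is thus at most $\sqrt d\,\mathcal E_t/s$.

For the first term, integrate by parts. This is valid because $e$ has linear growth and bounded first and second derivatives. We get
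$$\sum_i\mathbb E|\nabla e_i|^2=-\sum_i\mathbb E\big[e_i(\Delta e_i+\nabla e_i\cdot\nabla\log\rho_t)\big]\le Cd\Lambda\mathcal E_t/s^2 .$$
By Cauchy–Schwarz, $d\le\Lambda$ and the second bound in (7), the integrand in (8) is at most $C\Lambda^{3/2}\mathcal E_t^{1/2}/s$.

Insert the first bound in (7). Its first term integrates to $C\Lambda^3\sqrt h\log(1/\delta)$. By Jensen's inequality, its second term contributes at most $C\Lambda^{3/2}\mathcal L_\delta(u)^{1/4}/\delta$. ∎

## B Supplementary Proof for Section 5.3

*Proof of Lemma 5.5.* By induction, $E_w(-b)$ is distributed as $E_w(b)$ with a fixed set of coordinates negated. The channel from $b$ to $Y$ is therefore symmetric. Let $b$ be uniform, and let $H_w=H(b\mid Y)$ be its conditional entropy in bits.

**Step 1: One polarization step.** Encode two independent signs $b_1,b_2$ with $w$, and apply the chain rule for entropy to $(b_1b_2,b_1)$. By symmetry,
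$$H_{w\mathsf X}+H_{w\mathsf R}=2H_w .$$
Put $k_j=1/(2j(2j-1)\ln2)$, so that $\sum_{j\ge1}k_j=1$, and put $m_j=\mathbb E\chi^{2j}$. The series for binary entropy gives $1-H_w=\sum_jk_jm_j$. Appending $\mathsf X$ replaces $\chi$ by a product of two independent copies. Hence
$$\Delta:=H_{w\mathsf X}-H_w=\sum_jk_jm_j(1-m_j).$$

We claim that $\Delta=\Omega(H_w(1-H_w))$. If $m_1\le1/2$, then $\Delta\ge k_1m_1/2\ge k_1(1-H_w)/2$.

Otherwise let $J$ be the last index with $m_J>1/2$, which exists because $|\chi|<1$. For $J<j\le2J$ we have $1/4<m_J^2\le m_j\le1/2$. Thus
$$\Delta\ge\frac12\sum_{j\le J}k_j(1-m_j)+\frac18\sum_{J<j\le2J}k_j .$$
Since $\sum_{J<j\le2J}k_j=\Omega(\sum_{j>J}k_j)$, the right side is $\Omega(H_w)$. This proves the claim.

**Step 2: Many steps.** Let $f(x)=\sqrt{x(1-x)}$ and $x_\pm=H_w\pm\Delta$. Lagrange's identity gives
$$\big(f(x_+)+f(x_-)\big)^2=4f(H_w)^2-\Big(\sqrt{x_+(1-x_-)}-\sqrt{x_-(1-x_+)}\Big)^2 .$$
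The squares of the last two roots differ by $2\Delta$. By Cauchy–Schwarz, the roots sum to at most $2f(H_w)$. Their difference is therefore at least $\Delta/f(H_w)=\Omega(f(H_w))$.

Consequently, for a uniformly random word of length $l$ and an absolute constant $\theta<1$,
$$\mathbb E_wH_w=H_\emptyset,\qquad\mathbb E_wf(H_w)\le\theta^l. \tag{9}$$

**Step 3: Choosing a word.** The I-MMSE identity [GSV05] states that $-H_\emptyset'(\gamma)=\mathbb E(1-\chi^2)/(2\ln2)$. This is bounded below on $[1,2]$. By (9),
$$\mathbb E_w\big[H_w(\gamma_-)-H_w(\gamma_+)\big]=\Omega(1/D). \tag{10}$$
Put $a=1/(CD\lambda^2)$. By Markov's inequality, both entropies lie outside $(a,1-a)$ except with probability $O(\theta^l/\sqrt a)$. Choose $l=O(\log(1/a))$ so that this probability is at most $a$. Then some word satisfies
$$H_w(\gamma_-)\ge1-a\qquad\text{and}\qquad H_w(\gamma_+)\le a,$$
since otherwise the left side of (10) would be at most $2a$.

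**Step 4: Amplification.** Let $\mathrm{tv}=\mathbb E|\chi|$ and $\mathrm{bh}=\mathbb E\sqrt{1-\chi^2}$. These are the total variation distance and the Bhattacharyya coefficient of the two conditional laws of $Y$. The entropy series gives $\mathrm{tv}\le\sqrt{a/k_1}$ at $\gamma_-$ and $\mathrm{bh}\le\sqrt a$ at $\gamma_+$.

Appending $\mathsf X$ squares $\mathrm{tv}$ and at most doubles $\mathrm{bh}$. Appending $\mathsf R$ squares $\mathrm{bh}$ and at most doubles $\mathrm{tv}$.

Take a power of two $L\in[\lambda,2\lambda)$. Append $\log_2L$ copies of $\mathsf X$ and then $\log_2L$ copies of $\mathsf R$. The new values are at most
$$L\cdot\mathrm{tv}^L\le2^{-\lambda}\ \text{ at }\gamma_-,\qquad(L\cdot\mathrm{bh})^L\le2^{-\lambda}\ \text{ at }\gamma_+ .$$
By data processing, these bounds extend to $\gamma\le\gamma_-$ and $\gamma\ge\gamma_+$, respectively. This proves the first claim of Part 1. Part 2 follows from symmetry and $\mathbb E|\chi-b|=\mathbb E(1-\chi^2)\le\mathrm{bh}$.

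**Step 5: Posterior means of a hidden block.** Write $X=E_w(b)$, and first take $\gamma=\gamma_-\ge1$. Let $Y_{-i}$ denote $Y$ without coordinate $i$. Any test of $(X_i,Y_{-i})$ bounded by one has the form $f_0(Y_{-i})+X_if_1(Y_{-i})$ with $|f_0|,|f_1|\le1$.

Its expectation given $b$ is unchanged if we replace $X_i$ by $\operatorname{sgn}(Y_i)/\vartheta$, where $\vartheta=\mathbb E\operatorname{sgn}(\sqrt{\gamma_-}+G_i)\ge1/2$. The result is a test of $Y$ bounded by three. Thus the two conditional laws of $(X_i,Y_{-i})$ are within total variation $3\cdot2^{-\lambda}$.

For every $\gamma\le\gamma_-$, the pair $(X_i,Y)$ can be generated from this pair without knowing $b$. It therefore obeys the same bound, and (6) completes Part 1. ∎
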